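# MARGINAL STABILITY AND THE GROWTH LAW OF NAIVE MEAN FIELD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Naive mean-field inference on a spiked Wigner matrix multiplies by the same matrix at every step. We determine how it amplifies a polynomially small overlap over $K\log n$ steps, for every $K$ and every gain $1/2<\lambda\le2$. While the overlap is small, the iterate is marginally stable at all but $o(\log n)$ times. Up to a factor $n^{o(1)}$, the amplification is a product of explicit outlier eigenvalues, each computed from the histogram of one iterate. This proves, for this iteration, the physics criterion that locates fast recovery at the spectral transition of marginal states. The critical signal strength lies in $(\max\{1,\lambda\},2\lambda]$ and equals $1+(4+o(1))(2\lambda-1)^2$ as $\lambda\downarrow1/2$. In particular, at the Bayes gain and any signal strength $1<\beta\le2$, a random start keeps overlap at most $n^{-1/2+o(1)}$ on every logarithmic horizon, although power iteration succeeds. The proof uses positivity of the effective correlation and response, which bounds the memory created by matrix reuse without solving for it.

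## 1 INTRODUCTION

In the spiked Wigner model with signal strength $\beta$, the leading eigenvector is informative exactly when $\beta>1$ (Benaych-Georges & Nadakuditi, 2011). Power iteration then finds it in $O(\log n)$ steps. The simplest variational method, naive mean field, iterates a damped hyperbolic tangent with no Onsager correction.

Anonymous (2026) asks which statistic of the iterate this uncorrected update requires. That paper solves the first two steps, measures the failure of a spectral closure afterwards, and reports poor recovery from random starts. It leaves open both the later reuses and the growth of a microscopic overlap. The difficulty is that for gains above $1/2$ the noise alone destabilizes the origin (Ghorbani et al., 2019). The iterate enters a spin-glass landscape long before it sees the signal.

Table 1: Results. All hold for every fixed $K$, up to time $K\log n$, while the overlap is small.

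| Description of the iterate | Result | What it gives |
|---|---|---|
| effective process with memory | Theorem 1 | the iterate, to accuracy $n^{-1/2+o(1)}$ |
| histogram at one time | Theorem 2 | marginal stability |
| sequence of histograms | Theorem 3 | the exponent of the overlap |
| set of marginal histograms | Proposition 1, Corollary 1 | the threshold for fast recovery |

**The question.** After $\log n$ reuses, which statistic decides whether the signal grows, and at what signal strength does it grow?

**Contributions.**

1. **The dynamics on every logarithmic horizon (Sections 4–5).** We prove an effective single-site law and show that the iterate is marginally stable. No noise is added and no stability is assumed.
2. **The growth law (Section 6).** The growth exponent of the overlap depends on the history only through one-time histograms. The law is an equality for seeds with bias $n^{-\gamma}$, $\gamma<1/2$, and an upper bound for unbiased seeds.
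3. **The threshold (Sections 3 and 6).** We bound it on both sides and determine it to leading order near $\lambda=1/2$. The Bayes gain lies strictly on the failing side for all $1<\beta\le2$.

**Related work.** *Predictions*: relaxation to marginal states goes back to Cugliandolo & Kurchan (1993). See Bray et al. (1986) for the naive mean-field equations and Folena & Urbani (2022) for soft spins. Antenucci et al. (2019) argued that glassiness obstructs local algorithms. Sarao Mannelli et al. (2019; 2020) and Bonnaire et al. (2024) located recovery, nonrigorously, at the spectral transition of the Hessian of the states reached. The criterion we prove is theirs.

*Rigorous marginality*: Sellke (2024) and Huang & Sellke (2025) treat spherical Langevin dynamics on dimension-free times. The latter exclude stable wells.

*Effective dynamics*: fixed-horizon laws are known in general (Celentano et al., 2021; Gerbelot et al., 2024; Dandi et al., 2026). The finite-sample bounds of Reeves (2025) grow exponentially in time, so they do not reach arbitrary $K$. Growth from a random start has been analyzed for AMP (Li & Wei, 2022; Li et al., 2023). It has also been analyzed for Langevin dynamics with a radial confinement (Chen et al., 2026), which is diagonal in the eigenbasis given a few scalars. Both succeed down to $\beta=1$.

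## 2 SETUP

Let $x$ be uniform on $\{\pm1\}^n$, let $W$ be an independent GOE matrix with off-diagonal variance $1/n$, and let $A=(\beta/n)xx^\top+W$ with $\beta>0$. The iteration is
$$v_{t+1}=(1-\alpha)v_t+\alpha\tanh(\lambda Av_t).\tag{1}$$
The Bayes gain is $\lambda=\beta$. Throughout, the parameters are fixed and
$$1/2<\lambda\le2,\qquad 0<\alpha<2/(1+2\lambda).\tag{2}$$

The seed is $v_0=(1-b)\omega+bx$. The $\omega_i$ are i.i.d., independent of $(x,W)$, with a fixed symmetric law on $[-1,1]$ other than $\delta_0$. The seed is *blind* if $b=0$ and *faint* if $b=n^{-\gamma}$ with $0<\gamma<1/2$. Conjugating by $\operatorname{diag}(x)$, we take $x=\mathbf 1$.

On $\mathbb R^n$ we use $\langle v,v'\rangle=n^{-1}v^\top v'$ and its norm $\|\cdot\|$. Write $m_t=\langle v_t,x\rangle$, $Q(t,s)=\langle v_t,v_s\rangle$ and $q_t=Q(t,t)$. Let $\hat p_t$ be the empirical law of the coordinates of $v_t$. Laws are compared in the Wasserstein distance $W_2$.

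Fix $K>0$, put $T=\lfloor K\log n\rfloor$, and fix any sequence $\bar m_n\to0$ with $\bar m_n\ge1/\log n$. Let $\tau$ be the largest $t\le T$ such that, for all $s\le t$,
$$|m_s|\le n^{-1/5}\quad\text{(blind seed)},\qquad 0\le m_s\le\bar m_n\quad\text{(faint seed)}.$$
Statements about the iteration hold with probability tending to one.

**Lemma 1 (The iteration slows down).** $\sum_{t\ge0}\|v_{t+1}-v_t\|^2\le C$, with $C$ independent of $n$.

*Proof.* The function $\Psi(v)=\int_0^v\operatorname{artanh}$ is bounded and $1$-strongly convex on $[-1,1]$. With $d=\tanh(\lambda Av)-v$, strong convexity gives, coordinatewise,
$$\Psi(v+\alpha d)-\Psi(v)\le\alpha\{\Psi(v+d)-\Psi(v)\}-\tfrac{\alpha(1-\alpha)}2d^2\le\alpha\lambda(Av)d-\tfrac{\alpha(2-\alpha)}2d^2.$$
So the bounded objective $\frac\lambda2\langle v,Av\rangle-n^{-1}\sum_i\Psi(v_i)$ increases by at least $\frac\alpha2(2-\alpha-\alpha\lambda\|W\|_{\rm op})\|d\|^2$. Use $\|W\|_{\rm op}\to2$ and (2). □

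## 3 WHICH HISTOGRAMS CAN OCCUR

For a law $p$ on $[-1,1]$, let $V\sim p$, $D=1-V^2$ and $q=\mathbb EV^2$. The response of a configuration frozen at $p$ is defined by $\Gamma_p(1;V)=\alpha\lambda D$, $r_p(k)=\mathbb E\Gamma_p(k;V)$ and
$$\Gamma_p(k+1;V)=(1-\alpha)\Gamma_p(k;V)+\alpha\lambda D\sum_{j=1}^{k-1}r_p(j)\Gamma_p(k-j;V).\tag{3}$$
All terms are nonnegative. Put $\hat\Gamma_p(z)=\sum_{k\ge1}\Gamma_p(k;V)z^k$ and $\hat r_p(z)=\mathbb E\hat\Gamma_p(z)$. Let $Y=\hat\Gamma_p(1)$, and call $g=g(p)=\mathbb EY$ the *susceptibility*.

**Definition 1.** A law with $q>0$ is *admissible* if

- (A1) $\mathbb E[f(V)Y]\le(2\pi q)^{-1/2}\int_{-1}^1f$ for every continuous $f\ge0$, and
- (A2) $W_2(p,\mathcal N(0,q))^2\le2q(1-g)$.

It is *marginal* if also $\mathbb EY^2=1$. The two sets of laws are $\mathcal A$ and $\mathcal M$.

Summing (3), a marginal law satisfies
$$\mathbb E\frac{\lambda D}{1-\lambda gD}=g,\qquad\mathbb E\Big(\frac{\lambda D}{1-\lambda gD}\Big)^2=1.$$
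These are the usual equations placing the lower bulk edge of the Hessian $\operatorname{diag}(D)^{-1}-\lambda W$ at zero. Define
$$\beta_-(\lambda)=\inf_{\mathcal M}1/g,\qquad\beta_+(\lambda)=\sup_{\mathcal M}1/g.$$
Appendix E shows that $\mathcal M$ is nonempty.

**Proposition 1 (Location of the threshold).** $\mathcal A$ is compact and $\sup_{\mathcal A}g<\min\{1,1/\lambda\}$. Moreover
$$\max\{1,\lambda\}<\beta_-\le\beta_+\le2\lambda,\qquad\beta_\pm=1+(4+o(1))(2\lambda-1)^2\ \text{ as }\lambda\downarrow\tfrac12.$$

Fix $\bar g$ with $\sup_{\mathcal A}g<\bar g<\min\{1,1/\lambda\}$, and write $Y_{\mu,y}=\lambda D/(\mu-\lambda yD)$.

**Definition 2 (Growth factor).** Let $\mu(p)$ be the least $\mu\ge1$ such that $\mathbb EY_{\mu,y}\le y$ for some $y\in[0,\min\{\bar g,1/\beta\}]$. Set $\Theta(p)=1-\alpha+\alpha\mu(p)$.

For admissible $p$, Lemma 3 shows that $\mu(p)=1$ if $\beta g\le1$. Otherwise $\mu(p)$ is the root $\mu>1$ of
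$$\mathbb E\frac{\lambda D}{\mu-\lambda D/\beta}=\frac1\beta.\tag{4}$$
This is the outlier equation of $\lambda\operatorname{diag}(D)A$ when $D$ is independent of $A$. The proofs use neither spectral interpretation.

## 4 THE LAW AFTER LOGARITHMICALLY MANY REUSES

Given a strictly lower triangular kernel $R$, an initial value $v$ and a forcing $h$, define $\Phi_t(v,h)$ by
$$\Phi_0=v,\qquad\Phi_{t+1}=(1-\alpha)\Phi_t+\alpha\tanh\Big\{\lambda\Big(h_t+\sum_{s<t}R(t,s)\Phi_s\Big)\Big\}.\tag{5}$$
Let $[v_t]\in\mathbb R^{T+2}$ be the Gram–Schmidt coordinates of $v_t$. For a copy $\omega$ of $\omega_1$ and an independent $\zeta\sim\mathcal N(0,I_{T+2})$, put
$$\xi_t=[v_t]\cdot\zeta,\qquad V_t(\omega,\zeta)=\Phi_t\big((1-b)\omega+b,\ \beta m+\xi\big),\qquad G(t,s)=\partial\Phi_t/\partial h_s,$$
with the derivative taken at the same argument. Thus $\xi$ has covariance $Q$. From now on $\mathbb E$ averages over $(\omega,\zeta)$ with the data-dependent parameters $([v],m,R)$ held fixed.

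**Theorem 1 (Effective law).** On an enlarged probability space there are i.i.d. standard Gaussian vectors $\zeta_1,\dots,\zeta_n$, independent of the seed, and a data-dependent kernel $R$ such that, uniformly in $s,t\le\tau$,
$$\frac1n\sum_i\{v_{t,i}-V_t(\omega_i,\zeta_i)\}^2\le n^{-1+o(1)},$$
$$|Q(t,s)-\mathbb EV_tV_s|+|R(t,s)-\mathbb EG(t,s)|\le n^{-2/5+o(1)}.$$
Also $Q(t,s),R(t,s)\ge-n^{-2/5+o(1)}$ and $q_t\ge c>0$.

*Proof sketch.* If $R\ge0$, the map (5) is monotone, so the next row of $R$ is nonnegative. Gaussian association (Pitt, 1982) does the same for $Q$. Every term of Stein's identity $\mathbb E\xi_tV_t=\sum_sQ(t,s)\mathbb EG(t,s)$ is then nonnegative, so the remote past can be discarded in an inequality. This makes the histogram admissible at slow times. Admissibility implies that errors grow subexponentially, which in turn preserves positivity. Appendices B and C close this induction. □

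## 5 MARGINAL STABILITY

**Theorem 2.** For every $\varepsilon>0$, all but $o(\log n)$ times $t\le\tau$ have $\hat p_t$ within $\varepsilon$ of $\mathcal M$.

*Proof sketch.* Admissibility gives $\mathbb EY^2\le1$. If this were strict at a positive fraction of times, then at some slow, strictly stable time the entire memory would decay exponentially. The Gaussian Poincaré inequality would give $q\le q\,\mathbb EY^2<q$. Appendix D gives the proof. □

## 6 THE GROWTH LAW AND THE RECOVERY THRESHOLD

**Theorem 3 (Growth law).** Uniformly in $t\le\tau+1$,
$$m_t=n^{o(1)}\,b\prod_{s<t}\Theta(\hat p_s)\quad\text{(faint seed)},\qquad|m_t|\le n^{-1/2+o(1)}\prod_{s<t}\Theta(\hat p_s)\quad\text{(blind seed)}.$$

The proof is in Appendix E.

**Corollary 1 (Threshold for fast recovery).**

(a) Let $\beta\le\beta_-(\lambda)$. For every $K$ and all $t\le K\log n$, a blind seed has $|m_t|/\|v_t\|\le n^{-1/2+o(1)}$ and a faint seed has $m_t=bn^{o(1)}$. This applies at the Bayes gain for every $1<\beta\le2$.

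(b) Let $\beta>\beta_+(\lambda)$, for instance $\beta>2\lambda$. For a faint seed there is $K$ such that $\max_{t\le K\log n}m_t$ is bounded away from zero in probability.

*Proof.* By Lemma 3, $\Theta$ is bounded and continuous and $\mathcal M$ is compact. In (a), $\Theta=1$ on $\mathcal M$, so Theorem 2 makes the product $n^{o(1)}$. Theorem 3 at time $\tau+1$ then forces $\tau=T$. Theorem 1 bounds $\|v_t\|$ below, and Proposition 1 gives $\lambda<\beta_-$.

In (b), $\Theta\ge e^c$ on $\mathcal M$ for some $c>0$, so $1\ge m_\tau\ge e^{c\tau}n^{-\gamma-o(1)}$. For $K>\gamma/c$ this gives $\tau<T$. Since $m_{\tau+1}>0$, we get $m_{\tau+1}>\bar m_n$, and $\bar m_n$ may tend to zero arbitrarily slowly. □

## 7 DISCUSSION

The effective field of the uncorrected update contains every earlier iterate, yet the growth exponent needs only histograms. The parameters of the mechanism audit in Anonymous (2026), $\alpha=0.3$ and $\lambda=\beta\in\{1.1,1.3,1.5\}$, all fall under Corollary 1(a), with bounded seeds in place of Gaussian ones.

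Several things are not proved. We do not show that $\hat p_t$ converges, so at fixed $\lambda$ the threshold is only confined to $[\beta_-,\beta_+]$. For blind seeds we prove only the upper half of the growth law. Recovery below $\beta_-$ after superlogarithmic time is not excluded. The restriction $\lambda\le2$ is used only to prove $\lambda\sup_{\mathcal A}g<1$, which rules out bistability of a single site.

---

**Conventions.** Kernels are matrices indexed by time. For kernels, $|X|$, the parts $X^\pm\ge0$ and all inequalities are entrywise. For time-indexed vectors, $|\cdot|$ is the Euclidean norm. The $L^j$ norm under $\mathbb E$ is $\|\cdot\|_j$. Constants never depend on $n$ or on time indices.

## A PROOFS FOR SECTION 3

Let $\phi(z)=(z^{-1}-1+\alpha)/\alpha$. It is decreasing, $\phi(1)=1$, and $\phi(1/\Theta)=\mu$.

**Lemma 2.** For any law $p$ and $z>0$:

(a) If $\hat r(z)<\infty$, then $\hat\Gamma(z)=Y_{\phi(z),\hat r(z)}$ almost surely.

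(b) If $\phi(z)>\lambda y\ge0$ and $\mathbb EY_{\phi(z),y}\le y$, then $\hat r(z)\le y$.

(c) If $z<z'$ and $\hat r(z')\le y<\infty$, then $\mathbb E\hat\Gamma(z)^2\le y/\{y+(\phi(z)-\phi(z'))/\lambda\}<1$.

*Proof.* Summing (3) gives $\phi\hat\Gamma=\lambda D(1+\hat r\hat\Gamma)$, which is (a).

For (b), $X=Y_{\phi(z),y}$ solves $X=z\{(1-\alpha)X+\alpha\lambda D(1+yX)\}$. By (3) and induction, every partial sum of $\hat\Gamma(z)$ is at most $X$.

For (c), let $\Delta=\hat r(z')-\hat r(z)\le y$. On $\{D>0\}$, part (a) gives
$$\hat\Gamma(z')-\hat\Gamma(z)=\hat\Gamma(z')\hat\Gamma(z)\Big\{\Delta+\frac{\phi(z)-\phi(z')}{\lambda D}\Big\}.$$
Take expectations, using $\hat\Gamma(z')\ge\hat\Gamma(z)$ and $D\le1$. □

**Proof of Proposition 1.**

*Step 1: basic bounds.* Let $p\in\mathcal A$. Then $g<\infty$ by (A1), and Lemma 2(c) with $z\uparrow z'=1$ gives $\mathbb EY^2\le1$. Since $\lambda D=Y/(1+gY)$, Jensen's inequality gives $\lambda(1-q)\le g/(1+g^2)\le1/2$. Hence
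$$q\ge1-1/(2\lambda).\tag{6}$$
Conditions (A1) and (A2) are equivalent to their versions for all partial sums of $Y$. Given (6), these are closed conditions, so $\mathcal A$ is compact. For a standard normal $Z$, (A2) gives $2q(1-g)\ge\mathbb E(\sqrt q|Z|-1)_+^2$. With (6), this shows $\sup g<1$.

*Step 2: $\lambda\sup g<1$.* Only $\lambda\in[1,2]$ remains. Suppose $\lambda g\ge\theta$, where $\theta<1$. Then $Y/\lambda\ge D/(1-\theta D)$. Apply (A1) to $f_\theta=(3-D/(1-\theta D))_+$:
$$3\theta-1\le\lambda\mathbb E[(3-Y/\lambda)Y]\le\frac{\lambda}{\sqrt{2\pi q}}\int_{-1}^1f_\theta.$$
As $\theta\uparrow1$, the integral tends to $\int_{-1}^1(4-v^{-2})_+dv=2$. So $\lambda\sup g\ge1$ and (6) would imply $\lambda^2+\pi/\lambda\ge2\pi$. The left side is convex and is below $2\pi$ at $\lambda=1$ and $\lambda=2$, a contradiction.

*Step 3: $\beta_+\le2\lambda$.* On $\mathcal M$, the bound $Y\le\lambda/(1-\lambda g)$ gives $1=\mathbb EY^2\le\lambda g/(1-\lambda g)$. So $g\ge1/(2\lambda)$.

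*Step 4: the expansion.* Let $\varepsilon=2\lambda-1\to0$ and take any marginal laws. By Step 3, $1-g\le\varepsilon$. Since $\operatorname{Var}Y=1-g^2$, expanding $Y/(1+gY)$ around $Y=g$ gives $\lambda(1-q)=1/2+O(1-g)$. Thus
$$q=\varepsilon+O(\varepsilon^2+1-g)\to0.$$
Write $Y=\psi(V^2)$. The function $\psi(s)$ converges in $C^1[0,1]$ to $(1-s)/(1+s)$, whose slope at $0$ is $-2$.

Use (A2) to couple $V$ with $\sqrt qZ$, and let $\bar Z$ be $\sqrt qZ$ clipped to $[-1,1]$. Then $\mathbb E(V-\bar Z)^4\le8q(1-g)$, so
$$1-g\le\operatorname{Var}Y\le C\,\mathbb EV^4\le Cq^2+Cq(1-g).$$
Hence $1-g=O(q^2)$, $q\sim\varepsilon$, and $V^2/q-Z^2\to0$ in $L^2$. Therefore $1-g^2=\operatorname{Var}Y\sim4q^2\operatorname{Var}(Z^2)\sim8\varepsilon^2$, and $1/g-1\sim4\varepsilon^2$. □

Define the *stability margin* $\sigma(p)=\max_{0\le y\le\bar g}\{y-\mathbb EY_{1,y}\}\le1$.

**Lemma 3.**

(a) $\sigma$ is continuous and nonnegative on $\mathcal A$, and $\mathcal M=\mathcal A\cap\{\sigma=0\}$.

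(b) $\Theta$ is bounded and continuous, and $\beta\hat r_p(1/\Theta(p))\le1$ for all $p$.

(c) On $\mathcal A$, $\Theta=1$ if $\beta g\le1$. Otherwise $\Theta>1$, $\beta\hat r_p(1/\Theta)=1$, and (4) holds.

(d) On $\mathcal M$, $\beta\hat r_p(z)>1$ for every $z>1/\Theta(p)$.

*Proof.* (a) Continuity is clear. On $\mathcal A$, the function being maximized is concave, vanishes at $g<\bar g$, and has slope $1-\mathbb EY^2\ge0$ there.

(b) Consider the maximum of $y-\mathbb EY_{\mu,y}$ over the range in Definition 2. It is jointly continuous in $(p,\mu)$ and uniformly positive for large $\mu$. If it is nonnegative at $\mu$, it is positive at every larger value. This gives boundedness and continuity. The inequality is Lemma 2(b).

(c) If $\beta g\le1$, take $(\mu,y)=(1,g)$. Otherwise $\beta\hat r(z)=1$ for a unique $z<1$. The pair $(\phi(z),1/\beta)$ is feasible by Lemma 2(a) and optimal by (b).

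(d) If $\Theta>1$, use (c). If $\Theta=1$, Lemma 2(c) and $\mathbb EY^2=1$ force $\hat r(z)=\infty$ for $z>1$. □

## B CONSTRUCTION OF THE EFFECTIVE PROCESS

All constructions run to time $T+1$. The next lemma is the standard conditioning argument (Bolthausen, 2014), in a form close to Li & Wei (2022) and Reeves (2025).

**Lemma 4.** There are orthonormal $o_0,\dots,o_{T+1}$, whose span $S$ contains the iterates, and i.i.d. $\zeta^{(k)}\sim\mathcal N(0,I_n)$ independent of the seed, with the following property. The map $\ell h=\sum_k\langle o_k,h\rangle\zeta^{(k)}$ satisfies
$$\|(W-\ell-\ell^\top)h\|\le n^{-1/2}(\log n)^3\|h\|\qquad(h\in S).$$

*Proof.* Apply Gram–Schmidt to the iterates, adding a new direction whenever one is linearly dependent. Then $o_k$ is determined by the seed and $Wo_0,\dots,Wo_{k-1}$. Given these, the compression of $W$ to the orthogonal complement of $o_0,\dots,o_{k-1}$ is GOE. So the part of $Wo_k$ orthogonal to $o_0,\dots,o_k$ is standard Gaussian on that subspace. Complete it by independent Gaussians to obtain $\zeta^{(k)}$.

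Now $W-\ell-\ell^\top$ is symmetric and preserves $S$. In the basis $(o_k)$, its $(j,k)$ entry is $-\langle\zeta^{(j)},o_k\rangle$ for $j>k$. Its diagonal entries are $\langle o_k,Wo_k-2\zeta^{(k)}\rangle$. All are centered Gaussians of variance at most $6/n$, and a union bound finishes the proof. □

Put $\zeta_i=(\zeta_i^{(k)})_k$ and $[h]=(\langle o_k,h\rangle)_k$. We identify a function of $(\omega,\zeta)$ with its vector of values at the points $(\omega_i,\zeta_i)$, and write $\mathbb E_n$ for the average over $i$.

**The kernel $R$.** Let $\delta=n^{-1/10}$. The rows of $R$ before $t$ determine $V_t$ and $G(t,\cdot)$. Put
$$d_t=Wv_t-\ell v_t-\sum_{s<t}\mathbb EG(t,s)v_s.$$
Let $\rho(t,\cdot)$ minimize $\|d_t-\sum_{s<t}\rho(t,s)v_s\|^2+\delta^2|\rho(t,\cdot)|^2$. Call the minimum $\mathcal E_t^2$ and the residual vector $e_t$. Define $R(t,s)=\mathbb EG(t,s)+\rho(t,s)$. The normal equations $\langle e_t,v_s\rangle=\delta^2\rho(t,s)$ give, for $s<t$,
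$$\mathcal E_t^2=\langle e_t,d_t\rangle,\qquad\|e_t\|\le\mathcal E_t,\qquad|\rho(t,s)|\le\mathcal E_t/\delta,\qquad|\langle e_t,v_s\rangle|\le\delta\mathcal E_t.\tag{7}$$
Comparing (1) and (5) gives the exact representation
$$v_{t,i}=\Phi_t\big(v_{0,i},\ \beta m+\xi(\zeta_i)+e_{\cdot,i}\big).\tag{8}$$
Let $Z_t=[e_t]\cdot\zeta$, so that $\operatorname{Cov}(Z_t,\xi_s)=\langle e_t,v_s\rangle$. The ridge regression thus makes $Z_t$ nearly independent of the past.

**Responses.** Let $D_t=\operatorname{sech}^2\{\cdot\}$, with the argument in (5), and view $D$ as a diagonal kernel. Let $B(t,s)=\alpha\lambda(1-\alpha)^{t-1-s}$ for $s<t$. Then
$$G=BD(I+RG),\qquad\partial_v\Phi=(I+GR)\iota,\qquad\iota_t=(1-\alpha)^t.\tag{9}$$
Let $\bar G$ solve the first equation with $|R|$ in place of $R$. Let $J$ solve it with $|R|$ and $D=I$. Then $|G|\le\bar G\le J$, and $J$ does not depend on $(v,h)$. Solutions for two kernels $R_1,R_2$ and the same $D$ satisfy
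$$G_1=G_2+G_2(R_1-R_2)G_1.\tag{10}$$

**A uniform law of large numbers.** For unit vectors $c,c'$ and $j\le T$, consider
$$V_t^j,\qquad V_tV_s,\qquad(c\cdot\zeta)V_t,\qquad\frac{(c\cdot\zeta)(c'\cdot\zeta)G(t,s)G(t',s)}{(1+J(t,s))(1+J(t',s))}.$$
Let the parameters range over $|[v_t]|,|m_t|\le1$ and $|R(t,s)|\le n$. There are $O(\log^2n)$ parameters. The functions are bounded by $1+|\zeta|^2$. By (5) and (9) they are $e^{O(\log^2n)}(1+|\zeta|)^3$-Lipschitz in the parameters. A net of mesh $e^{-\log^3n}$ has $e^{O(\log^5n)}$ points, so Bernstein's inequality gives
$$|\mathbb E_nF-\mathbb EF|\le n^{-1/2}\log^4n\tag{11}$$
for all these functions simultaneously. In particular, (11) applies to data-dependent parameters.

From here on we work on the event where Lemmas 1 and 4 and (11) hold, $\|W\|_{\rm op}\le3$, and $\max_i|\zeta_i|\le\log n$. The remaining arguments are deterministic, and every $o(1)$ is uniform on this event.

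**The induction hypothesis.** Fix a small $\nu>0$. Write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le n^{C\nu}X'$ for large $n$, with $C$ absolute. For $t_*\le\tau$, let $\mathsf H(t_*)$ be the following statement:

- $\mathcal E_t$, $R^-(t,s)$ and $Q^-(t,s)$ are at most $n^{-1/3}$ for $s,t\le t_*$;
- the row sums of $|R|$ through row $t_*$, and of $J$ through row $t_*+1$, are at most $n^{10\nu}$.

Let $p_t$ be the law of $V_t$.

**Lemma 5.** Assume $\mathsf H(t_*)$. Put $\mathcal E_*=n^{-1/2}+\max_{t\le t_*}\mathcal E_t$ and $R_*=\max_{s,t\le t_*}R^-(t,s)$. For $t,t'\le t_*+1$:

(a) At every argument, the first and second derivatives of $\Phi_t$ are $\prec1$. The negative parts of its first derivatives are $\prec R_*$.

(b) $\|v_t-V_t\|$, $Q(t,t')-\mathbb EV_tV_{t'}$ and $m_t-\mathbb EV_t$ are $\prec\mathcal E_*$, and $W_2(\hat p_t,p_t)=o(1)$.

(c) $\mathcal E_t^2\le\sum_{s<t}\mathbb E_n[Z_tG(t,s)e_s]+O_\prec(n^{-1/2})\mathcal E_t$.

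(d) $R^-\le|\rho|+\mathbb E[\bar GR^-\bar G]$.

(e) If $t,t'\le\tau$, then
$$Q^-(t,t')\le\int_0^1\mathbb E[\bar GQ^-\bar G_\theta^\top](t,t')\,d\theta+O_\prec(n^{-2/5}+\mathcal E_*+R_*).$$
Here $\bar G_\theta$ is evaluated at the same $\omega$ and a $\theta$-correlated copy of $\xi$.

*Proof.* The first derivatives are bounded by (9). A second directional derivative equals $(I+GR)B$ applied to bounded multiples of the products of two first derivatives of $h+R\Phi$, so it is $\prec1$. Identity (10) with $R_2=R^+$ gives $G^-\le\bar GR^-\bar G$. With (9), this proves (a) and (d).

Part (b) follows from (8), (a) and (11), the last claim by comparing moments.

For (c), Stein's identity gives $\mathbb EZ_tV_t=\sum_s\mathbb EG(t,s)\langle e_t,v_s\rangle$. By (7), Lemma 4 and (11),
$$\mathcal E_t^2=\mathbb E_n[Z_t(v_t-V_t)]+O_\prec(n^{-1/2})\mathcal E_t.$$
Expand (8) to first order in $e$. Since $\max_i|Z_t(\zeta_i)|\le\mathcal E_t\log n$, the remainder contributes $\prec\mathcal E_t\sum_{s<t}\mathcal E_s^2\prec n^{-2/3}\mathcal E_t$.

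For (e), the Gaussian covariance identity, applied given $\omega$, yields
$$\mathbb EV_tV_{t'}=\int_0^1\mathbb E[GQG_\theta^\top](t,t')\,d\theta+\operatorname{Cov}\big(\mathbb E[V_t|\omega],\mathbb E[V_{t'}|\omega]\big)+\mathbb EV_t\,\mathbb EV_{t'}.$$
By (a), $GQG_\theta^\top\ge-\bar GQ^-\bar G_\theta^\top-O_\prec(R_*)$. The two conditional means have derivatives in $\omega$ that are $\prec1$ and at least $-O_\prec(R_*)$. Writing their covariance with an independent copy of $\omega$ shows that it is at least $-O_\prec(R_*)$. Finally $m_tm_{t'}\ge-n^{-2/5}$ by the definition of $\tau$. Apply (b). □

## C PROOF OF THEOREM 1

Assume $\mathsf H(t_*)$ and restrict all kernels to $[0,t_*]$. Call $t$ *$N$-slow* if $N\le t\le t_*-N$ and $\|v_u-v_t\|\le1/N$ for $|u-t|\le N$. By Lemma 1, at most $C_N$ times are not $N$-slow.

**Locality.** Entrywise, (9) reads
$$G(t+1,s)=(1-\alpha)G(t,s)+\alpha\lambda D_t\Big\{1_{t=s}+\sum_{s<u<t}R(t,u)G(u,s)\Big\},$$
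and $R=\mathbb EG+o(1)$. By induction on the lag $k=t-s$, the entries of $R,G,\bar G$ at lag $k$ are at most $C_k$ in absolute value. The same induction, compared with (3), gives:

**(L)** Let $X$ have law $p$, with $\|D_u-(1-X^2)\|_1\le\varepsilon$ for $s\le u<s+k$. Then $G(s+k,s)$ and $\bar G(s+k,s)$ are within $C_k\varepsilon+o(1)$ of $\Gamma_p(k;X)$ in $L^1$. Also $R(s+k,s)$ is that close to $r_p(k)$.

We have the identity
$$D_u=1-\alpha^{-2}\{V_{u+1}-(1-\alpha)V_u\}^2.\tag{12}$$
By Lemma 5(b), (L) therefore applies within distance $N$ of an $N$-slow time $t$, with $X=V_t$ and $\varepsilon=C/N+o(1)$.

**Lemma 6 (Positivity implies admissibility).** We have $R(t,t-1)\ge c$ and $q_t\ge c$ for $t\le t_*$. For every neighborhood of $\mathcal A$ there is $N$ such that, for large $n$, it contains $p_t$ at all $N$-slow times.

*Proof.* Let $\psi\in C^1[-1,1]$ be nondecreasing. In Stein's identity for $\mathbb E[\xi_u\psi(V_t)]$, every term is at least $-O_\prec(n^{-1/3})$. So for any set $I\subset[0,t)$,
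$$\sum_{s\in I}Q(u,s)\,\mathbb E[\psi'(V_t)G(t,s)]\le\mathbb E[\xi_u\psi(V_t)]+o(1).\tag{13}$$

*The norm.* Taking $\psi(v)=v$, $u=s$ and $I=\{s\}$ gives
$$q_sR(t,s)\le\sqrt{q_sq_t}+o(1).\tag{14}$$
By (12) and Lemma 5(b), $\mathbb ED_s=\mathbb E_n\operatorname{sech}^2(\lambda Av_s)+o(1)$. This is bounded below because $\|Av_s\|\le C$. Hence $R(s+1,s)\ge c$. By (14) there is $c_1\in(0,1)$ such that $q_{s+1}\ge c_1q_s$ whenever $q_s$ exceeds any given positive constant and $n$ is large.

The sequence $r_{\delta_0}(k)$ is unbounded. Otherwise $\phi(z)\hat r=\lambda(1+\hat r^2)$ would give $\phi(z)\ge2\lambda>1$ for all $z<1$. Fix $k$ with $r_{\delta_0}(k)\ge3$. Since $\|v_{u+1}\|\le C\|v_u\|$, (L) with $X=0$ provides $q_\star>0$ such that $q_s\le q_\star$ implies $R(s+k,s)\ge2$. In that case (14) gives $q_{s+k}\ge q_s$, under the same proviso. By induction $q_{jk}\ge c_1^k\min\{q_0,q_\star\}$ for all $j$. So $q_t\ge c_1^{2k}\min\{q_0,q_\star\}$.

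*Admissibility.* Let $p$ be a limit of laws $p_t$ at $N$-slow times, with $N,n\to\infty$. It suffices to show $p\in\mathcal A$. Apply (13) with $u=t$ and $I=[t-L,t)$. By (L), the left side tends to $q\,\mathbb E[\psi'(V)\sum_{k\le L}\Gamma_p(k;V)]$, where $q\ge c$.

For $\psi'=f$, the expectation on the right is at most $\sqrt{q_t/2\pi}\,\{\psi(1)-\psi(-1)\}$. This gives (A1) as $L\to\infty$. For $\psi(v)=v$, the identity $\mathbb E(\xi_t-V_t)^2=2q_t-2\mathbb E\xi_tV_t+o(1)$ gives (A2). □

Put $\sigma_t=\max\{\sigma(p_t),0\}$. For positive weights $w_t$, write $X^w(t,s)=X(t,s)w_s/w_t$; this operation respects products. The next lemma is a time-dependent analogue of the stability of a Dyson equation (compare Ajanki et al., 2019).

**Lemma 7 (Stability).** There is $a_0>0$ with the following property. Fix $\eta>0$ and $0\le a\le\min\{a_0,1/(20K)\}$. There are constants $C$ and $\kappa<1$ and, for large $n$, weights with $w_0=1$ and
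$$C^{-1}\le\frac{w_t}{w_s}\exp\Big\{-\sum_{u=s}^{t-1}(2\eta-a\sigma_u)\Big\}\le C\qquad(s\le t),$$
such that:

(i) $\|J^w\|_{\rm op}\le C$ and $\||R|^w\|_{\rm op}\le C$.

(ii) $\mathbb E|\bar G^w\mathbf y|^2\le\kappa|\mathbf y|^2$ and $\mathbb E|(\bar G^w)^\top\mathbf y|^2\le\kappa|\mathbf y|^2$ for every fixed vector $\mathbf y=(y_t)$.

(iii) $\mathbb E|(G^w)^\top Z'|^2\le\kappa|\mathbf y|^2$ whenever the $Z'_t$ are linear in $\zeta$, with $\|Z'_t\|_2\le y_t$ and $|\operatorname{Cov}(Z'_t,\xi_s)|\le\delta y_t$ for $s<t$.

*Proof.* We choose a small $\varepsilon$, then $L$, then large $N$ and $M$. Let $z_t=e^{a\sigma_t-2\eta}$ at $N$-slow times and $z_t=1/M$ at the others. Put $w_{t+1}=w_t/z_t$. The bounds on $w$ hold because only $C_N$ times are not slow.

*Step 1: frozen bounds.* Choose $a_0$ so that $\lambda\bar g<\phi(e^{a_0})$ and $Y_{\phi(e^{a\sigma}),y}\le Y_{1,y}+\sigma$ for all $a\le a_0$, $\sigma\in[0,1]$ and $y\in[0,\bar g]$. Then the continuous function
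$$p\mapsto\max_{0\le y\le\bar g}\big\{y-\mathbb EY_{\phi(\exp(a\sigma(p)_+-\eta)),\,y}\big\}$$
is positive on $\mathcal A$, and hence near $\mathcal A$. By Lemmas 6 and 2, at slow times
$$\hat r_{p_t}(e^\eta z_t)\le\bar g,\qquad\mathbb E\hat\Gamma_{p_t}(z_t)^2\le\kappa_0<1.\tag{15}$$
The constant $\kappa_0$ does not depend on $\varepsilon,L,N,M$.

*Step 2: short memory.* Write $|R|=R_0+F$, where $R_0$ keeps the lags at most $L$. Let $G_0\le J_0$ be the versions of $\bar G\le J$ built from $R_0$. At lags at most $L$, $G_0=\bar G$.

Consider $e^{\eta(t-s)}R_0^w(t,s)$. If $[s,t)$ contains a time that is not slow, this is at most $C_L/M$. Otherwise, by (L), it is arbitrarily close to $r_{p_u}(t-s)(e^\eta z_u)^{t-s}$ for both $u=s$ and $u=t-1$. By (15), its row and column sums are at most $\bar g+\varepsilon$. Those of $e^{\eta(t-s)}B^w(t,s)$ are at most $\lambda/\phi(e^{a_0})$.

The product of these two bounds is below $1$. Summing $J_0=\sum_j(BR_0)^jB$ gives
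$$J_0^w(t,s)\le C_0e^{-\eta(t-s)},\qquad\|J_0^w\|_{\rm op}\le C_0,$$
with $C_0$ independent of $\varepsilon,L,N,M$. Choose $L$ so that $C_0\sum_{k>L}e^{-\eta k}\le\varepsilon$.

*Step 3: freezing.* Let $\Xi(t,s)=\Gamma_{p_s}(t-s;V_s)z_s^{t-s}$ if $0<t-s\le L$ and all times in $[s,t)$ are slow. Let it be zero otherwise. By (L) and boundedness, for large $N$ and $M$ the entries of $G^w-\Xi$ and $\bar G^w-\Xi$ at lags at most $L$ have $L^4$ norm at most $\varepsilon/L$. By Cauchy–Schwarz,
$$\mathbb E|\Xi\mathbf y|^2\le\sum_sy_s^2\sum_{t,s'}\mathbb E[\Xi(t,s)\Xi(t,s')]\le(\kappa_0+\varepsilon)|\mathbf y|^2.$$
For the last inequality, use (L) to freeze both factors at time $s$. Each pair of lags then occurs at most once, and (15) applies. The same argument bounds $\Xi^\top$. With the tail bound of Step 2, $G_0^w$ satisfies (ii) with constant $\kappa_1=(1+\kappa_0)/2$, provided $\varepsilon$ is small.

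*Step 4: long memory.* Let $d=\|F^w\|_{\rm op}$. By (10), $\bar G=G_0+G_0F\bar G$. If $d\le1/(2C_0)$, this gives $\|\bar G^w\|_{\rm op}\le2C_0$. Moreover
$$F\le|\rho|+1_{\{\text{lag}>L\}}\mathbb EG_0+\mathbb E[G_0FG_0]+\mathbb E[G_0FG_0F\bar G].$$
Here $\||\rho|^w\|_{\rm op}\le CTn^{1/20-7/30}=o(1)$. Step 3 and Cauchy–Schwarz bound the weighted third term by $\kappa_1d$. Thus
$$d\le1/(2C_0)\quad\Longrightarrow\quad d\le2\varepsilon+\kappa_1d+2C_0^3d^2.$$
Now multiply every kernel by $\theta^{t-s}$, with $\theta\in[0,1]$. This respects products and decreases nonnegative kernels, so the implication holds for the resulting norm $d(\theta)$. Since $d(\theta)$ is continuous and $d(0)=0$, we get $d\le4\varepsilon/(1-\kappa_1)$ for small $\varepsilon$.

Part (i) follows from $J=J_0+J_0FJ$. It also follows that the part of $\bar G^w$ at lags above $L$ has operator norm $O(\varepsilon)$ for every $(\omega,\zeta)$. The same then holds for $G^w$. With Step 3 this proves (ii).

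*Step 5: Gaussian inputs.* By Steps 3 and 4 and Hölder's inequality, $\mathbb E|(G^w-\Xi)^\top Z'|^2=O(\varepsilon^2)|\mathbf y|^2$. The product $f=\Xi(t,s)\Xi(t',s)\ge0$ is a polynomial in $V_s$ of bounded degree and coefficients. It depends on $\xi$ only through times before $s<\min\{t,t'\}$. Two Gaussian integrations by parts and Lemma 5(a) give
$$\mathbb E[Z'_tZ'_{t'}f]=\mathbb E[Z'_tZ'_{t'}]\,\mathbb Ef+O_\prec(\delta^2)y_ty_{t'}.$$
Summing, $\mathbb E|\Xi^\top Z'|^2\le\mathbb E|\Xi^\top\mathbf y|^2+o(1)|\mathbf y|^2$, which proves (iii). □

**Closing the induction.** $\mathsf H(0)$ holds, because $v_0=V_0$ and the proof of Lemma 5(c) gives $\mathcal E_0\prec n^{-1/2}$. Assume $\mathsf H(t_*)$. Apply Lemma 7 with $a=0$ and $\eta=\nu/(2K)$, so that $C^{-1}\le w_t/w_s\le Cn^\nu$ for $s\le t$. We improve each bound through time $t_*$.

1. Put $y_t=\mathcal E_t/w_t$ and $Z'_t=Z_t/w_t$. Divide Lemma 5(c) by $w_t^2$ and sum over $t$. By Cauchy–Schwarz,
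$$|\mathbf y|^2\le\big(\mathbb E_n|(G^w)^\top Z'|^2\big)^{1/2}|\mathbf y|+O_\prec(n^{-1/2})|\mathbf y|.$$
By (11), (7) and (iii), the expression in parentheses is at most $(\kappa+o(1))|\mathbf y|^2$. Hence $\mathcal E_t\prec n^{-1/2}$ and $\rho\prec n^{-2/5}$.
2. Lemma 5(d) and (ii) give $(1-\kappa)\|(R^-)^w\|_{\rm op}\prec n^{-2/5}$. So $R^-\prec n^{-2/5}$.
3. Lemma 5(e) and (ii) give the same bound for the matrix $Q^-(t,t')/(w_tw_{t'})$. So $Q^-\prec n^{-2/5}$.
4. By (i) and $J=B+B|R|J$, the row sums in $\mathsf H(t_*)$ are at most $n^{2\nu}$.

Suppose $t_*<\tau$. Apply Lemma 5(c), (d) and (e), in that order, at time $t_*+1$. They give $\mathcal E_{t_*+1}\prec n^{-1/2}$, and $R^-,Q^-\prec n^{-2/5}$ in the new row. The new row sums of $|R|$ and $J$ are $O(n^{4\nu})$. For small $\nu$ this proves $\mathsf H(t_*+1)$.

The constants do not accumulate, since each round starts from $\mathsf H$. So the improved bounds hold through time $\tau$. The construction does not depend on $\nu$, which is arbitrarily small. Lemmas 5(b) and 6 now give Theorem 1. □

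## D PROOF OF THEOREM 2

Take $t_*=\tau$. By Lemmas 3(a), 5(b) and 6 and compactness, it suffices to show $\sum_{t<\tau}\sigma_t=o(\log n)$. Suppose instead that, along a sequence of outcomes with $n\to\infty$, this sum is at least $2cT$ for some $c>0$.

We use the record-time argument of Pliss (1972). The sums $\sum_{u<t}(\sigma_u-c)$ have increments at most $1$ and reach $cT$. They therefore have at least $cT$ strict record times. At a record time $t$,
$$\sum_{u=s}^{t-1}\sigma_u\ge c(t-s)\qquad\text{for all }s<t.\tag{16}$$
Since only $C_N$ times are not $N$-slow, we can choose record times $t=t_n$ that are $N_n$-slow with $N_n\to\infty$. Along a subsequence, $p_t\to p\in\mathcal A$. Taking $s=t-1$ in (16) gives $\sigma(p)\ge c$, so $\mathbb EY^2<1$ for this law.

Apply Lemma 7(i) with a fixed $a>0$ and $\eta=ac/4$. By (16),
$$J(t,s)+(J|R|)(t,s)\le Ce^{-ac(t-s)/2}\qquad(s<t).$$
By (9), $\sup|\partial_v\Phi_t|\to0$. Also $\mathbb EV_t=m_t+o(1)\to0$. The Gaussian Poincaré inequality, applied given $\omega$, yields
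$$\mathbb EV_t^2\le\mathbb E\sum_{s,s'<t}G(t,s)Q(s,s')G(t,s')+o(1).$$
By (L) and the exponential bound, the right side tends to $q\,\mathbb EY^2$. The left side tends to $q>0$. This contradicts $\mathbb EY^2<1$. □

## E PROOF OF THEOREM 3

By Lemmas 3(b) and 5(b), we may replace $\hat p_s$ by $p_s$ in the product.

*Step 1: an equation for the overlap.* For $\theta\in[0,1]$ let
$$V^\theta=\Phi\big((1-b)\omega+\theta b,\ \theta\beta m+\xi\big),$$
with response $G^\theta$. Since $\Phi$ is odd, $\mathbb EV_t^0=0$. Integrate in $\theta$ and use Lemma 5(b). For $t\le\tau+1$,
$$m_t=\beta\sum_{s<t}P(t,s)m_s+bP_0(t)+O(n^{-1/2+o(1)}),\tag{17}$$
where $P=\int_0^1\mathbb EG^\theta d\theta$ and $P_0$ is the same average of $\partial_v\Phi$. We have $|P|\le J$. By Lemma 5(a), the entries of $P$ and $P_0$ lie between $-n^{-2/5+o(1)}$ and $n^{o(1)}$.

Since $m_s\ge-n^{-1/5}$ for $s\le\tau$, we have $\partial_\theta V_t^\theta\ge-o(1)$ pointwise. For $t\le\tau$, also $\mathbb E(V_t^1-V_t^0)=m_t+o(1)\le o(1)$. Together these give $\|V_t^\theta-V_t\|_1=o(1)$, uniformly in $\theta$. By (12) and the recursion for $G$, for each fixed $k$,
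$$P(t,t-k)=\mathbb EG(t,t-k)+o(1).\tag{18}$$
This also holds at $t=\tau+1$ if $m_{\tau+1}\le\bar m_n$. In particular $P(t,t-1)\ge c$, as in Lemma 6.

*Step 2: the upper bound.* Fix $\eta>0$. Let $U_0=1$. Let $U_{t+1}/U_t$ equal $e^{3\eta}\Theta(p_t)$ at $N$-slow times and a large constant $M$ at the others. For $t\le\tau$, split $\beta\sum_s|P(t,s)|U_s/U_t$ into three parts.

- Lags above $L$ contribute $O(e^{-\eta L})$, because Lemma 7 with $a=0$ gives $J(t,s)\le Ce^{2\eta(t-s)}$.
- Shorter lags for which $[s,t)$ contains a time that is not slow contribute at most $C_L/M$.
- By (18), (L) and Lemma 3(b), the rest contribute at most $\beta\hat r_{p_{t-1}}(e^{-3\eta}/\Theta(p_{t-1}))\le e^{-3\eta}$, plus an error that vanishes as $N,n\to\infty$.

Choosing $L$, then $N$ and $M$, makes the total at most $e^{-\eta}$. Induction in (17) gives
$$|m_t|\le n^{o(1)}(b+n^{-1/2})U_t.\tag{19}$$
One more use of (17) extends this to $\tau+1$. Since $U_t\le Cn^{3\eta K}\prod_{s<t}\Theta(p_s)$ and $\eta$ is arbitrary, both upper bounds follow.

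For a blind seed this shows $\tau\ge c\log n$, since $\Theta$ is bounded. The estimate $\sum_{t<\tau}\sigma_t=o(\log n)$ of Appendix D then shows that $\sigma$ vanishes somewhere on $\mathcal A$. So $\mathcal M$ is nonempty.

*Step 3: the lower bound.* Let the seed be faint. By Lemma 3(d) and compactness, there are $L$, $c_1>0$ and a neighborhood of $\mathcal M$ on which
$$\beta\sum_{k\le L}r_p(k)\big(e^\eta/\Theta(p)\big)^k\ge1+2c_1.$$
Call $t$ *regular* if it is $N$-slow and $p_t$ lies in this neighborhood. By Theorem 2, all but $o(\log n)$ times are regular.

Let $l_0=1$. Let $l_{t+1}/l_t$ equal $e^{-\eta}\Theta(p_t)$ at regular times and a small constant $c_0\le e^{-\eta}$ at the others. Wherever (18) holds,
$$\beta\sum_{k\le\min\{L,t\}}P^+(t,t-k)\,l_{t-k}\ge(1+c_1)l_t.$$
If $t-1$ is regular, this follows for large $N$ from (18), (L) and the bound $l_{u+1}/l_u\le e^{-\eta}\Theta(p_u)$. Otherwise the term $k=1$ suffices, for $c_0$ small.

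We show $m_t\ge bl_t/2$ by induction. It holds at $t=0$. Given the earlier bounds, (17) and (19) yield
$$m_t\ge(1+c_1)\frac{bl_t}2-n^{-2/5+o(1)}bU_t-n^{-1/2+o(1)}.$$
Here $l_t\ge n^{-\eta K-o(1)}$ and $U_t/l_t\le n^{4\eta K+o(1)}$. Since $\gamma<1/2$, both error terms are $o(bl_t)$ for small $\eta$, and the induction closes.

The only case not covered by (18) is $t=\tau+1$ with $m_{\tau+1}>\bar m_n$. There $m_{\tau+1}\ge m_\tau$, which suffices because $\Theta$ is bounded. Finally $l_t\ge n^{-\eta K-o(1)}\prod_{s<t}\Theta(p_s)$, and $\eta$ is arbitrary. □
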